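# Sharp limits of preconditioning for denoising in variable-density compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plan, Scott, Sheng and Yilmaz proved denoising guarantees for preconditioned least squares under optimized sampling. We determine how far this reconstruction can be improved by comparing it, prior by prior, with the best decoder that receives the same measurements. Let $\kappa$ be the ratio of the largest to the smallest sampling probability. In the worst case over conic priors, the standard preconditioner loses a factor of order $\sqrt\kappa$. An explicit preconditioner, essentially its square root, loses at most a factor of order $(\kappa\log\kappa)^{1/4}$. This is sharp, logarithm included: we construct a union of subspaces on which every preconditioner, diagonal or not, loses that much under optimized Fourier sampling. Other decoders can do better, but only by amplifying model mismatch. The best possible product of the noise and mismatch factors has order $\sqrt\kappa$.

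## 1. Introduction

We wish to estimate a signal $x_0\in\mathbb R^n$, known to be near a prior set $\mathcal Q$, from
$$b=SFx_0+\eta .$$
Here $F$ is unitary, $S$ selects $m$ of its rows, and $\eta$ is Gaussian noise of level $\sigma$. A decoder should suppress the noise, and it should remain accurate when $x_0$ is slightly outside $\mathcal Q$. We show that these goals conflict under non-uniform sampling, and we find the exact order of the conflict.

### Optimized sampling and preconditioning

Optimized sampling draws row $j$ with probability proportional to $\alpha_j^2$, where $\alpha_j$ is its local coherence. A diagonal preconditioner $\widetilde D$ compensates for the uneven probabilities, and one minimizes $\|\widetilde D(SFx-b)\|_2$ over $\mathcal Q$.

Suppose that $\mathcal Q-\mathcal Q$ lies in $M$ subspaces of dimension $\ell$. Plan, Scott, Sheng and Yilmaz [15, Theorem 2.7] showed that, with enough measurements and at a fixed confidence level, the noise contributes an error of order at most
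$$\frac{\sigma}{\sqrt m}\,\|\alpha\|_2\min\Big(1,\frac1{\sqrt n\min(\alpha)}\Big)\big(\sqrt\ell+\sqrt{\log M}\big).\tag{1.1}$$
An extension to Bernoulli sampling appears in [16].

### The cost of preconditioning noisy data

In the model of [15], the noise is added before preconditioning. Thus $\widetilde D$ restores the geometry of the prior but amplifies the noise on rarely sampled rows. Omitting it keeps the noise white but distorts the geometry. Could another preconditioner, or another decoder, do much better?

A bound in terms of $\alpha$, $\ell$ and $M$ does not answer this, so we compare with the minimax error of the prior itself. The answer depends on the dynamic range $\kappa$ of the sampling probabilities. This can be large: for the inverse-square density used in imaging [11], it has order $n$.

**Contributions**

- Theorem 2.4 gives a prior on which the decoder of [15] attains (1.1), while the minimax error is smaller by a factor of order $\sqrt\kappa$. On the same prior, every preconditioner loses $(\kappa\log\kappa)^{1/4}$.
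- Theorem 2.5 gives a preconditioner that matches this lower bound for every conic prior. It depends only on the probabilities of the sampled rows.
- The two theorems also determine the full trade-off between denoising and model mismatch for arbitrary decoders.
- Proposition 3.6 shows that every diagonal preconditioner already loses $\kappa^{1/4}$ on a ReLU network with one hidden layer.

**Notation**

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. A standard Gaussian vector has independent $\mathcal N(0,1)$ real coordinates. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $\|x\|_H^2=x^{\mathsf T}Hx$, use $\odot$ for the entrywise product, and use $\mathsf I$ for mutual information. The Gaussian width of $K$ is $w(K)=\mathbb E\sup_{x\in K}\langle x,g\rangle$.

## 2. Main result

The *local coherences* of $F$ with respect to a cone $\mathcal T$ are $\alpha_j=\sup\{|(Fx)_j|:x\in\mathcal T,\ \|x\|_2\le1\}$. The *optimized* probabilities are $p_j=\alpha_j^2/\|\alpha\|_2^2$. Our setting is [15, Setup 2.5], specialized to conic priors.

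**Setup 2.1.**

**Prior and true signal.** Let $\mathcal Q\subseteq\mathbb R^n$ be a closed cone containing a nonzero point. It need not be convex. For $x_0\in\mathbb R^n$, put $x^\perp=x_0-\Pi_{\mathcal Q}x_0$, where $\Pi_{\mathcal Q}x_0$ is a nearest point of $\mathcal Q$.

**Measurement acquisition.** Let $F\in\mathbb K^{n\times n}$ be unitary, and let $S$ have rows $\sqrt{n/m}\,e_{\omega_i}^{\mathsf T}$ for $i\in[m]$. We observe $b=SFx_0+\sigma g/\sqrt m$, where $\sigma>0$ and $g$ is standard Gaussian. For a positive probability vector $p$, set
$$d_j=(np_j)^{-1/2},\qquad D=\operatorname{Diag}(d),\qquad \widetilde D=\operatorname{Diag}(d_{\omega_1},\dots,d_{\omega_m}).$$
We regard $S$ as fixed and assume the restricted isometry property (RIP)
$$\tfrac23\|h\|_2\le\|SDFh\|_2\le\tfrac43\|h\|_2\qquad(h\in\mathcal Q-\mathcal Q).\tag{2.1}$$

**Signal reconstruction.** A *decoder* is a measurable, possibly randomized, function of $b$. For an invertible $P\in\mathbb K^{m\times m}$, let $\hat x_P$ be any measurable minimizer of $\|P(SFx-b)\|_2$ over $x\in\mathcal Q$. Decoders and preconditioners may be chosen with knowledge of $\mathcal Q,F,S,p$ and $\sigma$.

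**Error bounds.** Write $\operatorname{err}(\hat x,x_0)=(\mathbb E\|\hat x-x_0\|_2^2)^{1/2}$ and
$$R(P)=\sup_{x_0\in\mathcal Q}\operatorname{err}(\hat x_P,x_0),\qquad R_*=\inf_{\hat x}\sup_{x_0\in\mathcal Q}\operatorname{err}(\hat x,x_0).$$

The sparse and generative priors of [15] are closed cones. By [15, Lemma 3.6], (2.1) holds with high probability at the sample sizes used there.

**Definition 2.2 (Dynamic range).** We set $\kappa=\max_ip_{\omega_i}/\min_ip_{\omega_i}$ and $L=\log(e\kappa)$.

**Definition 2.3 (Noise and mismatch factors).** For $\lambda,\mu\ge1$, a decoder *has factors* $(\lambda,\mu)$ if, for all $x_0\in\mathbb R^n$,
$$\operatorname{err}(\hat x,x_0)\le\lambda R_*+\mu\big(\|x^\perp\|_2+\|SDFx^\perp\|_2\big).$$

The mismatch terms are those of [15]. A single prior gives all the following lower bounds.

**Theorem 2.4 (Lower bounds under optimized sampling).** *Let $\kappa\ge16$ be an integer. There are $\ell\asymp\kappa^2$ and arbitrarily large $n$ such that the following holds when $F$ is the discrete Fourier transform (DFT) or any real orthogonal matrix.*

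*There is a finite union of subspaces $\mathcal Q$, spanning a space $\mathcal V$ of dimension $\ell$, such that $\mathcal Q-\mathcal Q$ and $\mathcal V$ give the same local coherences. Let $\delta\in(0,1)$, and draw $m\gtrsim\ell\log(\ell/\delta)$ rows independently with the optimized probabilities. With probability at least $1-\delta$, (2.1) holds, the dynamic range is $\kappa$, and for every $\sigma>0$:*

*(a) $R(\widetilde D)\asymp R(I)\asymp\sigma\sqrt{\ell/m}$, whereas $R_*\asymp\sigma\sqrt{\ell/(\kappa m)}$.*

*(b) Every invertible $P$ satisfies $R(P)\gtrsim(\kappa L)^{1/4}R_*$.*

*(c) Every decoder with factors $(\lambda,\mu)$ satisfies $\lambda\mu\gtrsim\sqrt\kappa$.*

No conic prior is worse than this one.

**Theorem 2.5 (Matching upper bounds).** *Under Setup 2.1, the following factors are achieved, up to absolute constants.*

*(a) The decoder $\hat x_{\widetilde D}$ has factors $(\sqrt\kappa,1)$, and $\hat x_I$ has factors $(\sqrt\kappa,\sqrt\kappa)$.*

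*(b) With $d_{\min}=\min_id_{\omega_i}$, let*
$$P_\star=\big(\widetilde D+d_{\min}\sqrt L\,I\big)^{1/2}.$$
*Then $\hat x_{P_\star}$ has factors $\big((\kappa L)^{1/4},(\kappa L)^{1/4}\big)$.*

*(c) For each $\lambda\in[1,\sqrt\kappa]$, some decoder has factors $(\lambda,\sqrt\kappa/\lambda)$.*

Both theorems are proved in Section 5.

**Remark 2.6.** In Theorem 2.4, the bound (1.1) applied with $\mathcal V$ has order $\sigma\sqrt{\ell/m}$, so it is sharp for the decoder it describes. Part (c) shows that this order cannot be reduced while keeping the constant mismatch factor of [15].

**Remark 2.7.** The optimality of $P_\star$ concerns the worst ratio $R(P)/R_*$ over priors. On a particular prior, $\widetilde D$ or $I$ may be better. The decoders in Theorem 2.5(c) are not claimed to be computationally efficient.

## 3. Denoising relative to the minimax error

### 3.1. Arbitrary conic priors

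Identify $\mathbb K^m$ with a real space $\mathbb R^{m'}$, and put
$$A=d_{\min}SF,\qquad\Gamma=\widetilde D/d_{\min},\qquad\mathcal C=A\mathcal Q .$$
Then $\Gamma A=SDF$ and $I\preceq\Gamma\preceq\sqrt\kappa I$. Our claims are invariant under a common rescaling of $x_0$ and $\sigma$. For the upper bounds we may therefore assume that $y:=d_{\min}b=Ax_0+g$.

Say that $(\mathcal C,\Gamma)$ *has risk at most $R$* if some measurable map $\psi$ satisfies
$$\mathbb E\|\psi(z+g)-\Gamma z\|_2^2\le R^2\qquad(z\in\mathcal C).\tag{3.1}$$
A randomized map can be replaced by its average. We use three observations.

1. Our pair has risk at most $3R_*$. Indeed, $R_*>0$ because two Gaussian shifts cannot be distinguished perfectly. Take a nearly minimax decoder, project its output onto $\mathcal Q$, and apply $SDF$. The last two steps cost factors $2$ and $4/3$.
2. Since $\mathcal C$ is a cone, $\tau\psi(\cdot/\tau)$ has error at most $\tau R$ when the noise is $\tau g$.
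3. If (3.1) holds, then $(\mathcal C,I)$ and $(\Gamma\mathcal C,I)$ also have risk at most $R$. For the first, use $\Gamma^{-1}\psi$. For the second, multiply $\Gamma z+g$ by $\Gamma^{-1}$, add independent noise of covariance $I-\Gamma^{-2}$, and apply $\psi$.

The main tool turns the existence of a good decoder into a bound on Gaussian width.

**Lemma 3.1 (Width from risk).** *Let $\mathcal C$ be a cone and $I\preceq\Gamma\preceq\sqrt\kappa I$. Suppose that $(\mathcal C,\Gamma)$ has risk at most $R>0$. If $K\subseteq\mathcal C$ lies in a ball of radius $t$, then*
$$w(\Gamma K)\le18\,tR\sqrt{\lceil\log_2(2\kappa)\rceil}.$$

The radius is measured before applying $\Gamma$, yet the loss is only $\sqrt{\log\kappa}$. The other two tools are standard, and we prove them in Appendix A.

**Lemma 3.2 (Localization).** *Let $W$ be positive diagonal, $\bar z\in\mathcal C$ and $\rho>0$. Suppose that*
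$$w\big(\{W^2h:h\in\mathcal C-\bar z,\ \|Wh\|_2\le t\}\big)\le\rho t\qquad(t>0).$$
*If $e$ is fixed and $\hat z$ minimizes $\|W(z-\bar z-e-g)\|_2$ over $\mathcal C$, then $(\mathbb E\|W(\hat z-\bar z)\|_2^2)^{1/2}\lesssim\rho+\|We\|_2$.*

**Lemma 3.3 (Exponential weights [8, 12]).** *Let $Y=v_0+sg$, and let $\pi,\pi'$ be probability measures with finite second moments. Let $\hat v$ be the mean of $\pi_Y(dv)\propto e^{-\|Y-v\|_2^2/(4s^2)}\pi(dv)$. Then*
$$\mathbb E\|\hat v-v_0\|_2^2\le\int\|v-v_0\|_2^2\,\pi'(dv)+4s^2\,\mathrm{KL}(\pi'\|\pi).$$

### 3.2. Optimized sampling on block priors

Partition the rows of $F$ into $\ell$ blocks $\Omega_k$, of sizes $B$ and $\kappa B$, where $B$ is any even number. Put $\phi_k=|\Omega_k|^{-1/2}F^*\mathbf 1_{\Omega_k}$. For the DFT, build the blocks from the pairs $\{j,-j\}$ and $\{0,n/2\}$, so that each $\phi_k$ is real.

We use the $\phi_k$ as orthonormal coordinates on their span $\mathcal V$. Call a coordinate *quiet* if its block has size $B$, and *noisy* otherwise.

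With respect to $\mathcal V$, a row in $\Omega_k$ has local coherence $|\Omega_k|^{-1/2}$, attained at $\phi_k$. Optimized sampling therefore gives each block probability $1/\ell$. If block $k$ receives $m_k$ samples, the vectors $SDF\phi_k$ are orthogonal with squared norms $m_k\ell/m$. By the Chernoff bound, when $m\gtrsim\ell\log(\ell/\delta)$,
$$\tfrac49\le m_k\ell/m\le\tfrac{16}9\quad\text{for all }k\tag{3.2}$$
with probability at least $1-\delta$. On this event the RIP holds on $\mathcal V$ and the dynamic range is $\kappa$. We fix such an $S$.

Ordinary least squares over $\mathcal V$ is a sufficient statistic for $x_0\in\mathcal V$. Its coordinates have independent errors of variance $\sigma^2|\Omega_k|/(nm_k)$. For the lower bounds we measure lengths in units of
$$\nu=\tfrac34\,\sigma\sqrt{B\ell/(nm)}.\tag{3.3}$$
Its covariance then lies between $\Sigma$ and $4\Sigma$, where $\Sigma$ is diagonal, with entry $1$ on quiet coordinates and $\kappa$ on noisy ones.

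For any invertible $P$ and $x_0,x\in\mathcal V$, completing the square gives
$$\|P(SFx-b)\|_2^2=\|x-x_0-\xi\|_H^2+\text{a term independent of }x.\tag{3.4}$$
Here $H\succ0$ is deterministic and $x_0+\xi$ is a linear unbiased estimator. Thus $\xi$ is centered Gaussian, and the Gauss–Markov theorem gives $\operatorname{Cov}\xi\succeq\Sigma$. If $P$ is positive diagonal, then $H$ and $\operatorname{Cov}\xi$ are diagonal.

### 3.3. The hard prior

Let $N$ be the power of $4$ in $[\kappa^2,4\kappa^2)$. Take $N+1$ quiet and $N$ noisy coordinates, so that $\ell=2N+1$ and $n=B(N+1+\kappa N)$. Let $a$ be the first quiet basis vector. We write vectors in $a^\perp\subset\mathcal V$ as pairs in $\mathbb R^N\times\mathbb R^N$, with the quiet part first.

Let $q\ge1$ be the largest integer with $4^q\le\sqrt\kappa\,q^{3/2}$. Since $q^{3/2}\le2^q$, we have $4^q\le\kappa$. By maximality, $q\asymp L$ and $4^q\ge\frac14\sqrt\kappa\,q^{3/2}$.

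Partition $[N]$ into $E_0,\dots,E_q$, with $|E_i|=N4^{-i}$ for $i\ge1$. Define $u,v\in\mathbb R^N$ by
$$(u_k,v_k)=(1,0)\ \text{ on }E_0,\qquad (u_k,v_k)=q^{-1/2}(2^i,4^i)\ \text{ on }E_i\quad(i\ge1).$$
Summing over the levels gives
$$\|u\|_1\ge\tfrac23N,\quad\|u\|_2^2\le2N,\quad\|v\|_1=N\sqrt q,\quad\tfrac14N\sqrt{\kappa q}\le\|v\|_2^2\le\tfrac43N\sqrt{\kappa q}.\tag{3.5}$$

Consider the vectors $(\epsilon\odot u,\epsilon\odot v)$ with $\epsilon\in\{\pm1\}^N$. A decoder can read their signs from the quiet coordinates, and at any amplitude only a few levels contribute much to its error. Least squares, however, can fit noise at all $q$ levels at once. Rotated copies prevent a preconditioner from exploiting the level structure.

**Lemma 3.4 (Fitting noise in every metric).** *There are $J\lesssim N^2$ matrices $U_j\in O(N)\times O(N)$ such that*
$$\mathcal H_1=\{\tfrac18U_j(\epsilon\odot u,\epsilon\odot v):j\in[J],\ \epsilon\in\{\pm1\}^N\}$$
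*has the following property. For every $H\succ0$ on $\mathbb R^{2N}$ and every centered Gaussian $\xi$ with covariance at least $\operatorname{Diag}(I,\kappa I)$,*
$$\mathbb P\big(\exists h\in\mathcal H_1:\ \|\xi-h\|_H<\|\xi\|_H\big)\ge1/20 .$$

With $\epsilon$ again ranging over $\{\pm1\}^N$, define
$$\mathcal H_2=\{\tfrac1{10}\sqrt\kappa\,(\epsilon,\epsilon)\},\qquad\mathcal H_3=\{\tfrac1{10}(\epsilon,\pm\sqrt{\kappa N}\,e_1)\}.$$
All vectors in $\mathcal H_i$ have the same norm $r_i$, where
$$r_1\asymp(\kappa L)^{1/4}\sqrt N,\qquad r_2\asymp r_3\asymp\sqrt{\kappa N},\qquad r_i\le\sqrt{\kappa N}\le N/4.\tag{3.6}$$

The prior $\mathcal Q$ of Theorem 2.4 is the union of:

- the $\ell$ coordinate axes;
- the lines spanned by $a+h/(Nr_i)$, for $h\in\mathcal H_i$ and $i=1,2,3$;
- the subspaces $\mathcal U_i=\{(2^{-i}z,z):\operatorname{supp}z\subseteq[N4^{-i}]\}\subset a^\perp$, for $0\le i\le\log_4N$.

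Because of the axes, $\mathcal Q-\mathcal Q$ and $\mathcal V$ give the same local coherences.

**Lemma 3.5 (The prior is easy to denoise).** *In the units (3.3), $R_*\lesssim\sqrt N$.*

### 3.4. Application to generative priors

For diagonal preconditioners, a much simpler prior already gives the exponent $1/4$. Take $k\ge2$ quiet coordinates $\phi_1,\dots,\phi_k$, one noisy coordinate $\phi_0$, and $\kappa=k^2$. Let $\mathcal Q$ be the range of the ReLU network
$$G(z)=\sum_{i=1}^k\max(z_i,0)\,(\phi_i+\phi_0).$$
Then $\mathcal Q-\mathcal Q$ is the hyperplane in $\mathcal V$ normal to $\phi_0-\sum_{i\ge1}\phi_i$. Its local coherences are $\sqrt{k/(k+1)}$ times those of $\mathcal V$, so the optimized probabilities are unchanged.

**Proposition 3.6 (A one-hidden-layer example).** *On the event (3.2), every positive diagonal $P$ satisfies $R(P)\gtrsim\kappa^{1/4}R_*$ for this prior.*

*Proof.* Estimating the noisy coordinate by the sum of the quiet ones gives $R_*\le\sqrt{8k}$.

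By (3.4), $\hat x_P$ minimizes $\sum_{i\ge1}h_i(x_i-y_i)^2+(\sum_{i\ge1}x_i-y_0)^2$ over $x_i\ge0$, for some $h_i>0$. The errors in the $y_i$ are independent, with variance at least $1$ for $i\ge1$ and at least $k^2$ for $i=0$. Put $\vartheta=\sum_{i\ge1}1/h_i$ and $\hat s=\sum_{i\ge1}\hat x_i$. The optimality conditions read
$$\hat x_i=\big(y_i-(\hat s-y_0)/h_i\big)_+ .$$

As all coordinates of the signal tend to infinity, $\hat s=(\sum_{i\ge1}y_i+\vartheta y_0)/(1+\vartheta)$ with probability tending to one. Hence $R(P)\ge k\vartheta/(1+\vartheta)$.

At the zero signal, on the event $y_0\ge0$, we have $\hat s\ge\sum_{i\ge1}(y_i)_+-\vartheta\hat s$. Hence $R(P)\gtrsim k/(1+\vartheta)$. Adding the two bounds gives $R(P)\gtrsim k$. ∎

## 4. Preconditioning in the literature

The guarantees in [15, 16] use the same weights to establish the RIP and to decode. Theorem 2.5 separates these roles: $D$ certifies that the sample is adequate, while $P_\star$ is used for reconstruction.

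Choosing $P$ resembles choosing importance weights under covariate shift. Shimodaira [17] studied fractional powers of those weights asymptotically. Fractional powers of the density compensation have also been used in MRI [4].

The closest lower bound that we know is due to Ma, Pathak and Wainwright [13, Theorem 3]. They show that *unweighted* least squares over a Hilbert ball can be suboptimal under covariate shift. Theorem 2.4(b) covers every weighting, including non-diagonal ones tailored to the prior, and it has a matching upper bound. Some restriction on the prior is needed for that upper bound, since least squares over a general convex set can be far from minimax even in white noise [6]. Kelner et al. [10] rule out all preconditioners for the Lasso, but theirs change the basis of the unknown.

Amortila, Cao and Krishnamurthy [2] avoid amplification of sup-norm misspecification, with a statistical term that is optimal in the worst case over classes. Our trade-off concerns Euclidean mismatch and the minimax error of each individual prior.

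Several ideas in our proofs have earlier sources. Gaussian width is related to estimation risk in white noise by Pathak and Zhivotovskiy [14] and Zadik [19], and we claim no novelty for Lemma 3.1 when $\kappa=1$. Its first step is information-theoretic chaining, as in [3, 20]. Its telescoping step is inspired by the converse for the Gaussian broadcast channel [5]. The vectors $u,v$ are modeled on superposition codes [7]. The bias that nonnegativity creates in sums, used in Proposition 3.6, is familiar in differential privacy [1].

## 5. Proofs

### 5.1. Upper bounds

*Proof of Lemma 3.1.* For a finitely supported random vector $V$, let $\operatorname{mmse}(s)$ be the least mean squared error in estimating $V$ from $\sqrt sV+g$. The identity of [9] states that $\mathsf I(V;\sqrt sV+g)=\frac12\int_0^s\operatorname{mmse}(r)\,dr$. Since $\operatorname{mmse}$ is nonincreasing,
$$\tfrac s2\operatorname{mmse}(s)\le\mathsf I(V;\sqrt sV+g)\le\tfrac s2\,\mathbb E\|V-\mathbb EV\|_2^2.\tag{5.1}$$

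We may assume that $K$ is finite. Let $G$ be standard Gaussian, let $X\in K$ maximize $\langle\Gamma X,G\rangle$, and put $V=\Gamma X$. Set $s_0=0$ and $\sqrt{s_j}=2^jR/(\kappa t)$ for $j\ge1$. With $\mathsf B$ an independent Brownian motion, let $Z_j$ be the path $(sV+\mathsf B_s)_{s\le s_j}$. Its endpoint is sufficient for $V$. Write
$$V_j=\mathbb E[V|Z_j],\quad\varepsilon_j=\mathbb E\|V-V_j\|_2^2,\quad\mathsf I_j=\mathsf I(X;Z_j),\quad\beta_j=\mathsf I_j-\mathsf I_{j-1}.$$
We have $\varepsilon_0\le\kappa t^2$. Observations 2 and 3 of Section 3.1 give $\varepsilon_j\le R^2/s_j$ for $j\ge1$. In particular, $V_j\to V$ in mean square.

*Step 1: chaining.* A law with mean $c$ has relative entropy at least $\|c\|_2^2/2$ from the standard Gaussian. Together with data processing, this gives
$$\mathbb E\|\mathbb E[G|Z_j]\|_2^2\le2\,\mathsf I(G;Z_j)\le2\,\mathsf I_j.$$
By Cauchy–Schwarz,
$$w(\Gamma K)=\sum_{j\ge1}\mathbb E\langle V_j-V_{j-1},\mathbb E[G|Z_j]\rangle\le\sum_{j\ge1}\sqrt{2\varepsilon_{j-1}\mathsf I_j}.$$
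By (5.1), the first term is at most $\sqrt{s_1}\,\varepsilon_0\le2tR$, and $\varepsilon_{j-1}\le8\,\mathsf I_j/s_j$ for $j\ge2$. Therefore
$$w(\Gamma K)\le2tR+4\sum_{j\ge1}\frac{\mathsf I_j}{\sqrt{s_j}}=2tR+8\sum_{j\ge1}\frac{\beta_j}{\sqrt{s_j}}.\tag{5.2}$$

*Step 2: the tail.* Let $j_0=\lceil\log_2(2\kappa)\rceil$, so that $\sqrt{s_{j_0}}\ge2R/t$. Applying (5.1) conditionally on $Z_{j-1}$ gives $\beta_j\le\frac12(s_j-s_{j-1})\varepsilon_{j-1}\le\frac32R^2$ for $j\ge2$. Thus $\sum_{j>j_0}\beta_j/\sqrt{s_j}\le tR$.

*Step 3: telescoping.* Let $\gamma=R\sqrt{j_0}/t$ and $\gamma_j=\gamma\sqrt{s_j}$. Using fresh noise, define
$$Y_j=\sqrt{\gamma_j}\,X+g_j,\qquad f_j=\mathsf I(X;Y_j|Z_{j-1})/\gamma_j.$$
Expanding $\mathsf I(X;Y_j,Z_j|Z_{j-1})$ in its two orders gives
$$\beta_j+\mathsf I(X;Y_j|Z_j)=\gamma_jf_j+\mathsf I(X;Z_j|Z_{j-1},Y_j).$$

From $Y_j$ one can estimate $V$ with mean squared error at most $R^2/\gamma_j$. The conditional form of (5.1) therefore bounds the last term by $s_jR^2/(2\gamma_j)$.

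Since $\gamma_{j+1}=2\gamma_j$, the observation $Y_{j+1}$ can be formed from two conditionally independent copies of $Y_j$. Hence $\mathsf I(X;Y_{j+1}|Z_j)\le2\,\mathsf I(X;Y_j|Z_j)$, which says that $\mathsf I(X;Y_j|Z_j)\ge\gamma_jf_{j+1}$. It follows that
$$\frac{\beta_j}{\sqrt{s_j}}\le\gamma(f_j-f_{j+1})+\frac{R^2}{2\gamma}.$$
Finally, $f_1\le t^2/2$ by (5.1), so
$$\sum_{j\le j_0}\frac{\beta_j}{\sqrt{s_j}}\le\frac{\gamma t^2}2+\frac{j_0R^2}{2\gamma}=tR\sqrt{j_0}.$$
Substitution in (5.2) proves the lemma. ∎

*Proof of Theorem 2.5.* Let $R=3R_*$, $\bar x=\Pi_{\mathcal Q}x_0$, $\bar z=A\bar x$ and $e=Ax^\perp$. Then $y=\bar z+e+g$ and $\|e\|_2\le\|\Gamma e\|_2=\|SDFx^\perp\|_2$. If $W$ satisfies the hypothesis of Lemma 3.2, the RIP yields
$$\operatorname{err}(\hat x_W,x_0)\lesssim\|\Gamma W^{-1}\|\,(\rho+\|We\|_2)+\|x^\perp\|_2.\tag{5.3}$$

Let $K_t=\{h\in\mathcal C-\bar z:\|h\|_2\le t\}$ and $K'_t=\{h\in\Gamma(\mathcal C-\bar z):\|h\|_2\le t\}$. Width is translation invariant. Applying Lemma 3.1 to the pairs $(\mathcal C,I)$, $(\Gamma\mathcal C,I)$ and $(\mathcal C,\Gamma)$ gives
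$$w(K_t)\lesssim tR,\qquad w(K_t')\lesssim tR,\qquad w(\Gamma K_t)\lesssim tR\sqrt L.$$

(a) For $W=I$, we can take $\rho\lesssim R$. For $W=\Gamma$, the Sudakov–Fernique inequality gives $w(\Gamma K_t')\le\sqrt\kappa\,w(K_t')$, so we can take $\rho\lesssim\sqrt\kappa R$. Both claims follow from (5.3).

(b) The matrix $P_\star$ is a multiple of $W=(I+\Gamma/\sqrt L)^{1/2}$. Since $W\succeq I$, the width in Lemma 3.2 is at most
$$w(K_t)+w(\Gamma K_t)/\sqrt L\lesssim tR.$$
Moreover, $\Gamma^2\preceq\sqrt\kappa\,\Gamma\preceq\sqrt{\kappa L}\,W^2$ and $W^2\preceq2\Gamma^2$. Now apply (5.3).

(c) With fresh standard Gaussian noise $g'$, the vectors $y_1=y+g'$ and $y_2=y-g'$ are independent. Add independent noise to $\Gamma y_2$ to obtain $Y\sim\mathcal N(v_0,2\kappa I)$, where $v_0=\Gamma(\bar z+e)$.

Put $\tau^2=2+\lambda^2$, and let $g''$ be another standard Gaussian vector. Given $y_1$, let $\pi$ and $\pi'$ be the respective laws of
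$$\tau\psi\big((y_1+\lambda g'')/\tau\big)\qquad\text{and}\qquad\tau\psi\big((y_1-e+\lambda g'')/\tau\big).$$
Only $\pi$ is used by the decoder. Both laws have finite second moments, by (3.1) at $z=0$ and the fact that $\lambda<\tau$. Data processing gives $\mathrm{KL}(\pi'\|\pi)\le\|e\|_2^2/(2\lambda^2)$.

Unconditionally, $y_1-e+\lambda g''\sim\mathcal N(\bar z,\tau^2I)$. Applying Lemma 3.3 given $y_1$ and then averaging, we obtain
$$\mathbb E\|\hat v-v_0\|_2^2\le2\tau^2R^2+2\|\Gamma e\|_2^2+4\kappa\|e\|_2^2/\lambda^2.$$
Let $\hat x$ minimize $\|SDFx-\hat v\|_2$ over $\mathcal Q$. By the RIP, $\|\hat x-\bar x\|_2\le3\|\hat v-\Gamma\bar z\|_2$, and the claim follows. ∎

### 5.2. Properties of the hard prior

*Proof of Lemma 3.4. Step 1: shrinking both parts of the noise.* Let $\zeta=(g,\sqrt\kappa g')$, with $g,g'$ independent and standard Gaussian. Set
$$\epsilon_k=\operatorname{sign}(g_k+g'_k),\qquad h(\zeta)=\tfrac18(\epsilon\odot u,\epsilon\odot v).$$
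Each of $\epsilon_kg_k$ and $\epsilon_kg_k'$ has mean $1/\sqrt\pi$ and variance at most $1$. By Chebyshev's inequality,
$$\mathbb P\big(\langle\epsilon\odot u,g\rangle<\|u\|_1/4\big)\le11\|u\|_2^2/\|u\|_1^2,$$
and likewise for $v$ and $g'$. Both bounds are below $1/4$, by (3.5) and $N\ge\kappa^2\ge256$. Using (3.5) again, with probability at least $1/2$,
$$\langle\epsilon\odot u,g\rangle\ge\tfrac1{12}\|u\|_2^2,\qquad\langle\epsilon\odot v,\sqrt\kappa g'\rangle\ge\tfrac3{16}\|v\|_2^2.$$
Both constants exceed $1/16$. On this event, subtracting $h(\zeta)$ strictly decreases the Euclidean norm of each of the two parts of $\zeta$.

*Step 2: a random rotation.* Fix $x=(x_1,x_2)$ and $x'=(x_1',x_2')$ with $\|x_i'\|_2<\|x_i\|_2$. For Haar-distributed $U\in O(N)\times O(N)$, we claim that
$$\mathbb P(\|Ux'\|_H<\|Ux\|_H)\ge1/4.$$
Write $x_i'=c_ix_i''$, where $0\le c_i<1$ and $\|x_i''\|_2=\|x_i\|_2$. Let $H_0$ be the block-diagonal part of $H$. Then $\|Ux'\|_{H_0}<\|Ux''\|_{H_0}$. A pair of reflections exchanges $x$ and $x''$, so $(Ux,Ux'')$ is exchangeable. Thus $\|Ux'\|_{H_0}<\|Ux\|_{H_0}$ with probability at least $1/2$.

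Negating the second block of $U$ preserves this event. It also reverses the sign of the off-diagonal contribution to $\|Ux'\|_H^2-\|Ux\|_H^2$. This proves the claim.

*Step 3: finitely many rotations.* For independent $U$ and $\zeta$, the event
$$\mathcal E_H=\{(U,\zeta):\|U(\zeta-h(\zeta))\|_H<\|U\zeta\|_H\}$$
has probability at least $1/8$. It is defined by the sign of a linear function of $H$, so this class of events has VC dimension at most $4N^2$.

For a class of VC dimension $d$, the expected uniform deviation of empirical frequencies over $J$ independent samples is $O(\sqrt{d/J})$ [18, Theorem 8.3.23]. Hence, for some $J\lesssim N^2$,
$$\mathbb E\inf_H\frac1J\sum_{j=1}^J\mathbf 1_{\mathcal E_H}(U_j,\zeta_j)\ge\frac1{10}.$$
Fix $U_1,\dots,U_J$ for which the conditional expectation is at least $1/10$. For every $H$, some $j$ then satisfies $\mathbb P_\zeta((U_j,\zeta)\in\mathcal E_H)\ge1/10$. Since $U_j\zeta$ has the law of $\zeta$, the assertion holds for $\xi=\zeta$ with probability at least $1/10$.

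In general, $\xi$ has the law of $\zeta+\zeta'$, with $\zeta'$ independent and symmetric. Choose a successful $h$ from $\zeta$ alone. Adding $\zeta'$ changes the difference of squared norms by $-2h^{\mathsf T}H\zeta'$, which is nonpositive with conditional probability at least $1/2$. ∎

*Proof of Lemma 3.5.* Add noise to the ordinary least squares estimate so that its covariance is $4\Sigma$. Adding and subtracting an independent $\mathcal N(0,4\Sigma)$ vector then gives independent observations $Y,Y'\sim\mathcal N(x_0,8\Sigma)$. We form three kinds of candidates from $Y$.

1. For each $k\in[N]$, project $Y$ onto the span of the quiet coordinates and the $k$th noisy coordinate. On this subspace, the mean squared error is $8(N+1+\kappa)\lesssim N$. These subspaces contain the axes and the lines from $\mathcal H_3$.

2. For each $i$, estimate a point of $\mathbb Ra\oplus\mathcal U_i$ from its quiet coordinates. The mean squared error on this subspace is $8+8N4^{-i}(1+4^i)\lesssim N$. The case $i=0$ covers the lines from $\mathcal H_2$.

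3. For each $j\in[J]$, consider signals
$$Ta+sU_j(\epsilon\odot u,\epsilon\odot v),\qquad s=\frac{|T|}{N\|(u,v)\|_2}.$$
These cover the lines from $\mathcal H_1$. Estimate $T$, and hence $s$, from the first coordinate, at a cost of $O(1)$ in mean squared error. Estimate $\epsilon$ by the signs of the quiet part after undoing $U_j$. Sign $k$ is wrong with probability at most $e^{-s^2u_k^2/16}$. For $k\in E_i$ we have $|E_i|(u_k^2+v_k^2)\le2Nu_k^2$. With $\varphi(r)=r^2e^{-r^2/16}$, the sign errors therefore cost at most
$$8N\Big(\varphi(s)+\sum_{i=1}^q\varphi(s2^i/\sqrt q)\Big)\lesssim N,$$
uniformly in $s$ and $q$.

There are $O(N^2)$ candidates. For every $x_0\in\mathcal Q$, one of them, $x^\circ$, has mean squared error $O(N)$. Let $\hat x$ be the candidate nearest to $Y'$. Then $\|\hat x-x^\circ\|_2^2\le2\langle\hat x-x^\circ,Y'-x^\circ\rangle$, so
$$\|\hat x-x^\circ\|_2\le2\|x_0-x^\circ\|_2+2\max_z|\langle z,Y'-x_0\rangle|.$$
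Here $z$ ranges over $O(N^2)$ unit vectors determined by $Y$. The maximum has second moment $O(\kappa\log N)=O(N)$. ∎

### 5.3. Lower bounds

Fix $P$, and take $H,\xi$ from (3.4). Define
$$\theta(x)=\frac{a^{\mathsf T}Hx}{a^{\mathsf T}Ha},\qquad|x|_H=\|x-\theta(x)a\|_H.$$
The seminorm $|x|_H$ depends only on the component of $x$ in $a^\perp$, where its square is a positive definite quadratic form.

**Lemma 5.1 (From fitted noise to reconstruction error).** *Let $i\in\{1,2,3\}$. Suppose that, with probability at least $1/20$, some $h\in\mathcal H_i$ satisfies $|\xi-h|_H<|\xi|_H$. Then $R(P)\gtrsim r_i$.*

*Proof.* Write $r=r_i$, and take $x_0=Ta$ with $T=Nr/4$. Every component of $\mathcal Q$ other than $\mathbb Ra$ has distance at least $T/\sqrt{N^2+1}\ge r/5$ from $x_0$. The best fit on $\mathbb Ra$ is $\hat Ta$, where $\hat T=T+\theta(\xi)$, and its residual is $|\xi|_H$. Thus
$$\|\hat x_P-x_0\|_2\ge\min(r/5,|\theta(\xi)|).$$
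This proves the lemma if $\operatorname{Var}\theta(\xi)\ge r^2$.

Otherwise, $\operatorname{Cov}\xi\succeq I$ shows that the functional $\theta$ has norm less than $r$. By (3.6), $|\theta(h)|/(Nr)\le1/2$ on $\mathcal H_i$. Chebyshev's inequality gives $0<\hat T<2T$, except with probability $16/N^2<1/40$.

So with probability at least $1/40$, this bound on $\hat T$ holds and there is an $h$ as in the hypothesis. Put
$$\tau=\frac{\hat T}{1+\theta(h)/(Nr)},\qquad c=\frac\tau{Nr}\in(0,1).$$
The point $x=\tau a+ch$ belongs to $\mathcal Q$, and $\theta(x_0+\xi-x)=0$. Consequently,
$$\|x_0+\xi-x\|_H=|\xi-ch|_H\le(1-c)|\xi|_H+c|\xi-h|_H<|\xi|_H.$$
No minimizer lies on $\mathbb Ra$, so the error is at least $r/5$. ∎

*Proof of Theorem 2.4.* Work on the event (3.2), in the units (3.3).

(a) For $P=\widetilde D$, we may scale $H$ so that it is diagonal with entries in $[1,4]$. Then $\|h\|_H^2\le0.08\kappa N$ on $\mathcal H_2$. Choosing the best signs gives
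$$2h^{\mathsf T}H\xi\ge0.2\,\kappa\sum_{k=1}^N|g_k|$$
for independent standard normal variables $g_k$. By Chebyshev's inequality, the sum is at least $N/2$ with probability at least $1/2$. Lemma 5.1 yields $R(\widetilde D)\gtrsim\sqrt{\kappa N}$.

For $P=I$, we may scale $H$ so that its quiet entries lie in $[1,4]$ and its noisy entries in $[1/\kappa,4/\kappa]$. On $\mathcal H_3$ we have $\|h\|_H^2\le0.08N$, and the best signs give $2h^{\mathsf T}H\xi\ge0.2\sum_k|g_k|$. Hence $R(I)\gtrsim\sqrt{\kappa N}$ as well.

Lemma 3.5 and Theorem 2.5(a) now give $R_*\asymp\sqrt N$ and $R(\widetilde D)\asymp R(I)\asymp\sqrt{\kappa N}$. Since $n\asymp\kappa B\ell$, the unit is $\nu\asymp\sigma/\sqrt{\kappa m}$. This proves (a).

(b) Apply Lemma 3.4 to the form $|\cdot|_H^2$ on $a^\perp$ and to the component of $\xi$ in $a^\perp$. Lemma 5.1 then gives $R(P)\gtrsim r_1\asymp(\kappa L)^{1/4}R_*$.

(c) We may assume that $14\mu\le\sqrt\kappa$, since otherwise there is nothing to prove. Choose $i$ with $7\mu\le2^i<14\mu$, and put $k=N4^{-i}$. Draw $x_0=(0,z)\in a^\perp$, where the first $k$ entries of $z$ are independent $\mathcal N(0,\kappa)$ variables and the rest vanish.

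The sufficient statistic observes these entries with independent noise of variance at least $\kappa$. Every decoder therefore has average squared error at least $\kappa k/2$.

Since $(2^{-i}z,z)\in\mathcal U_i$, we have $\|x^\perp\|_2\le2^{-i}\|z\|_2$. The RIP on $\mathcal V$ gives $\|SDFx^\perp\|_2\le\frac43\|x^\perp\|_2$. Taking the root mean square over $x_0$ in Definition 2.3,
$$\sqrt{\kappa k/2}\le\lambda R_*+\tfrac73\mu2^{-i}\sqrt{\kappa k}\le\lambda R_*+\tfrac13\sqrt{\kappa k}.$$
Thus $\lambda R_*\ge\frac13\sqrt{\kappa k}\ge\sqrt{\kappa N}/(42\mu)$. Lemma 3.5 completes the proof. ∎

## 6. Conclusion

In the worst case over conic priors, the decoder of [15] is a factor of order $\sqrt\kappa$ from minimax. Changing the preconditioner reduces this factor to order $(\kappa\log\kappa)^{1/4}$ and no further. General decoders can remove it, at the price of a proportionally larger mismatch factor.

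Our hard priors are constructed, and we have not determined the size of the gap for trained generative networks. The lower bound for least squares also leaves open what can be achieved efficiently with penalties, or with weights that depend on $b$.

## References

[1] J. Abowd et al., *An uncertainty principle is a price of privacy-preserving microdata*, NeurIPS, 2021.

[2] P. Amortila, T. Cao, and A. Krishnamurthy, *Mitigating covariate shift in misspecified regression with applications to reinforcement learning*, arXiv:2401.12216, 2024.

[3] A. Asadi, E. Abbe, and S. Verdú, *Chaining mutual information and tightening generalization bounds*, NeurIPS, 2018.

[4] C. Baron, N. Dwork, J. Pauly, and D. Nishimura, *Rapid compressed sensing reconstruction of 3D non-Cartesian MRI*, Magn. Reson. Med., 79 (2018).

[5] P. Bergmans, *A simple converse for broadcast channels with additive white Gaussian noise*, IEEE Trans. Inform. Theory, 20 (1974).

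[6] S. Chatterjee, *A new perspective on least squares under convex constraint*, Ann. Statist., 42 (2014).

[7] T. Cover, *Broadcast channels*, IEEE Trans. Inform. Theory, 18 (1972).

[8] A. Dalalyan and A. Tsybakov, *Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity*, Mach. Learn., 72 (2008).

[9] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

[10] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *On the power of preconditioning in sparse linear regression*, arXiv:2106.09207, 2021.

[11] F. Krahmer and R. Ward, *Stable and robust sampling strategies for compressive imaging*, IEEE Trans. Image Process., 23 (2014).

[12] G. Leung and A. Barron, *Information theory and mixing least-squares regressions*, IEEE Trans. Inform. Theory, 52 (2006).

[13] C. Ma, R. Pathak, and M. Wainwright, *Optimally tackling covariate shift in RKHS-based nonparametric regression*, arXiv:2205.02986, 2022.

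[14] R. Pathak and N. Zhivotovskiy, *Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes*, arXiv:2603.02714, 2026.

[15] Y. Plan, M. S. Scott, X. Sheng, and O. Yilmaz, *Denoising guarantees for optimized sampling schemes in compressed sensing*, arXiv:2504.01046, 2025.

[16] Y. Plan, M. S. Scott, and O. Yilmaz, *Partially deterministic sampling for compressed sensing with denoising guarantees*, arXiv:2604.04802, 2026.

[17] H. Shimodaira, *Improving predictive inference under covariate shift by weighting the log-likelihood function*, J. Statist. Plann. Inference, 90 (2000).

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] I. Zadik, *A Bayesian proof and interpretation of Talagrand's majorizing measure theorem*, arXiv:2605.30321, 2026.

[20] R. Zhou, C. Tian, and T. Liu, *Stochastic chaining and strengthened information-theoretic generalization bounds*, J. Franklin Inst., 360 (2023).

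## Appendix A. Proofs of the standard lemmas

*Proof of Lemma 3.2.* Let
$$\Phi(t)=\sup\{\langle W^2h,g\rangle:h\in\mathcal C-\bar z,\ \|Wh\|_2\le t\}.$$
The index set contains $0$, so the Lipschitz constant of $\Phi(t)$ in $g$ is at most $\sqrt{2\pi}\,\mathbb E\Phi(t)$. Gaussian concentration gives $\mathbb E\Phi(t)^4\lesssim(\rho t)^4$.

Put $h=\hat z-\bar z$. Comparing the objective at $\hat z$ and $\bar z$ gives
$$\|Wh\|_2^2\le2\langle W^2h,g\rangle+2\|Wh\|_2\|We\|_2.$$
If $\|Wh\|_2>4\|We\|_2$ and $2^k\rho<\|Wh\|_2\le2^{k+1}\rho$, then $\Phi(2^{k+1}\rho)\ge4^{k-1}\rho^2$. By Markov's inequality, this has probability $O(2^{-4k})$. Summing over $k\ge0$ yields $\mathbb E\|Wh\|_2^2\lesssim\rho^2+\|We\|_2^2$. ∎

*Proof of Lemma 3.3.* Differentiating in $Y$ gives $2s^2\operatorname{div}\hat v=\int\|v-\hat v\|_2^2\,d\pi_Y$. The Gibbs variational principle gives
$$\int\|Y-v\|_2^2\,d\pi_Y\le\int\|Y-v\|_2^2\,d\pi'+4s^2\mathrm{KL}(\pi'\|\pi).$$
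The case $\pi'=\pi$ supplies the integrability needed for Stein's identity, which yields
$$\mathbb E\|\hat v-v_0\|_2^2=\mathbb E\big[\|Y-\hat v\|_2^2+2s^2\operatorname{div}\hat v\big]-m's^2=\mathbb E\int\|Y-v\|_2^2\,d\pi_Y-m's^2.$$
Combine the two displays and use $\mathbb E\|Y-v\|_2^2=\|v-v_0\|_2^2+m's^2$. ∎
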